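# Near-optimal Kantorovich conditions for a derivative-free iterative process with central divided differences

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the semilocal convergence of the Steffensen-type method with central divided differences of Hernández-Verón, Magreñán, Martínez and Singh. As in their main theorem, the derivative is Lipschitz continuous on a suitable ball and the integral divided difference is used. Let $h$ be Kantorovich's parameter and $\mu$ the normalized half-width of the first divided difference. Their theorem requires $h\le(1-\mu/2)(1/2-\mu)$. We prove that $h\le 1/2-\min\{\mu/2,\,2^{-1/\mu}\}$ gives R-quadratic convergence in every Banach space. An exponentially small gap is unavoidable: for $\mu\le1$, the method can break down in $\mathbb R^2$, with the max norm, although $h\le 1/2-2^{-141/\mu}$. For one real equation, the exact condition is $h\le1/2$ and $\mu\le1$. Finally, we add a nondifferentiable term with small normalized Lipschitz constant $\nu$. The gap to the existence threshold is then $O(\nu^2)$ plus an exponentially small term, and the order $\nu^2$ is optimal.

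**Keywords:** derivative-free iterative processes; divided differences; Newton–Kantorovich theorem; semilocal convergence.

**2010 Mathematics Subject Classification:** 47J25; 65H10; 65J15.

## 1 Introduction

Many problems in science and engineering lead to a nonlinear equation

$$F(x)=0, \tag{1}$$

where $F:\Omega\subseteq X\to Y$, $X$ and $Y$ are real Banach spaces, and $\Omega$ is open and convex. Its solutions usually have to be approximated by iteration, and the standard choice is Newton's method,

$$x_0\in\Omega,\qquad x_{n+1}=x_n-[F'(x_n)]^{-1}F(x_n),\quad n\ge0. \tag{2}$$

When the derivative is unavailable, it can be replaced by a divided difference, that is, a bounded linear operator with $[x,y;F](x-y)=F(x)-F(y)$. Hernández-Verón, Magreñán, Martínez and Singh [7] proposed the process

$$\begin{cases} y_0\in\Omega,\quad \phi_n=\|F(y_n)\|\,\mathbf{Tol},\quad D_n=[y_n-\phi_n,\,y_n+\phi_n;F],\\ y_{n+1}=y_n-D_n^{-1}F(y_n),\quad n\ge0,\end{cases} \tag{3}$$

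where $\mathbf{Tol}$ is a fixed vector of norm $tol>0$. Their setting is $\mathbb R^m$ with $\mathbf{Tol}=(tol,\dots,tol)$, whose max norm is $tol$. If $F(y_n)=0$, we put $y_{n+1}=y_n$. For differentiable operators we follow [7] and take

$$[x,y;F]=\int_0^1F'(\tau x+(1-\tau)y)\,d\tau. \tag{4}$$

The hypotheses are those of Kantorovich, with positive constants:

- **(K1)** $\Gamma_0=[F'(y_0)]^{-1}$ exists, $\|\Gamma_0\|\le\beta$, $\|\Gamma_0F(y_0)\|\le\eta$ and $\|F(y_0)\|\le\delta$.
- **(K2)** $\|F'(x)-F'(y)\|\le L\|x-y\|$ for $x,y\in\Omega$.

They give two dimensionless parameters,

$$h=L\beta\eta,\qquad \mu=L\beta\,tol\,\delta. \tag{5}$$

Newton's method converges if $h\le1/2$. The main result of [7], its Theorem 4, takes $\eta=\beta\delta$ and proves the convergence of (3) under a condition that can be written as

$$\mu<\frac12,\qquad h\le\Big(1-\frac\mu2\Big)\Big(\frac12-\mu\Big). \tag{6}$$

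The loss with respect to Newton's method is therefore of first order in $\mu$. A first-order loss also appears in the general theorems for Newton-like methods of Dennis [4] and Yamamoto [13]. Likewise, the robust Kantorovich theorem of Ferreira and Svaiter [6] tolerates perturbations of order $1-2h$. Refined analyses of related Steffensen-type methods are given in [1, 2], while [5, 8] gain starting points by adding a predictor. We know of no published criterion for (3), based on (K1) and (K2), that loses less than a fixed multiple of $\mu$.

Our main goal is to determine the true size of this loss. We show that (6) can be replaced by

$$h\le\frac12-\min\Big\{\frac\mu2,\;2^{-1/\mu}\Big\}, \tag{7}$$

and that, for systems in the max norm, the exponential term is optimal up to a constant factor in the exponent. To do so, we majorize the distance from $y_n$ to the Newton iterate $x_n$, rather than the length of the steps of (3). Comparing a perturbed Newton sequence with the exact one is a classical idea in rounding error analysis; see Lancaster [10]. What we add is a system of weights that controls this distance up to the bound (7).

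Section 2 deals with differentiable operators. It contains the main theorem, the exact result for scalar equations and the study of optimality. Section 3 treats operators with a nondifferentiable Lipschitz term, and Section 4 gives the conclusions.

We write $B(x,r)$ and $\overline{B(x,r)}$ for the open and closed balls with center $x$ and radius $r$. When a single step of a recurrence is studied, we drop the index $n$ and write $+$ for the index $n+1$.

## 2 Comparing iterative method (3) with Newton's method

In this section, $F$ is continuously differentiable and the divided difference is (4).

### 2.1 Semilocal convergence

For $h<1/2$, put $\sigma=\sqrt{1-2h}$, $t^*=(1-\sigma)/(L\beta)$, $t^{**}=(1+\sigma)/(L\beta)$ and

$$w_0=1,\qquad w_{n+1}=\frac{w_n^2+\sigma^2}{2w_n}.$$

The sequence $\{w_n\}$ decreases strictly to $\sigma$, and $(1-w_n)/(L\beta)$ is Kantorovich's majorizing sequence. We first recall the classical result.

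**Theorem 1** (Newton–Kantorovich [9, 11]). *Suppose that (K1) and (K2) hold, $h<1/2$ and $\overline{B(y_0,t^*)}\subset\Omega$. Then method (2), started at $x_0=y_0$, converges to a solution $x^*\in\overline{B(y_0,t^*)}$ of (1), which is unique in $B(y_0,t^{**})\cap\Omega$. Moreover,*

$$L\beta\|x_{n+1}-x_n\|\le w_n-w_{n+1},\qquad n\ge0. \tag{8}$$

Let $k_n=1-w_{n+1}/w_n$ and $g_n=k_n/(1-k_n)$. Then $k_0=h$ and

$$1-2k_n=\frac{\sigma^2}{w_n^2},\qquad 1+g_n=\frac{w_n}{w_{n+1}},\qquad k_{n+1}=\frac{g_n^2}{2},\qquad g_{n+1}=\frac{g_n^2}{2-g_n^2}. \tag{9}$$

In particular, $g_0<1$ and $\{g_n\}$ decreases strictly to zero. We define the weights

$$A_n=\frac32+2\sum_{j\ge n}g_ng_{n+1}\cdots g_j$$

and the function $\Lambda(z)=\frac32+2\log_2\frac1z$, $0<z\le1$.

**Lemma 2.** *The sequence $\{A_n\}$ decreases strictly to $3/2$ and has the following properties.*

*(i) $A_n=1+\frac{1+g_n}2+g_nA_{n+1}$ and $(1-k_n)A_n\ge\frac32$.*

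*(ii) $A_n+\frac{g_n}3\le\Lambda(\sigma/w_n)$.*

*(iii) If $V>0$ and $W=A_nV\le1$, then*

$$A_{n+1}\frac{V(k_n+V/2)}{1-k_n}<(1-V)W-\frac32V(1-W).$$

*Proof.* The first assertion follows from the behavior of $\{g_n\}$. Item (i) follows from $A-\frac32=g\,(2+A_+-\frac32)$ and $A\ge\frac32+2g\ge\frac32(1+g)$.

For (ii), we use (i), the bound $A_+\ge\frac32+2g_+$ and (9):

$$\begin{aligned}\Big(A+\frac g3\Big)-\Big(A_++\frac{g_+}3\Big)&\le2g-2(1-g)g_++\frac{g-g_+}3\\&=2g+g(1-g)\frac{2-5g}{3(2-g^2)}\\&\le2g+\frac{g(1-g)}3\le2\log_2(1+g).\end{aligned}$$

The last inequality holds because $\log_2(1+g)-g-g(1-g)/6$ vanishes at $0$ and $1$ and is concave on $[0,1]$, its second derivative being at most $\frac13-\frac1{4\ln2}<0$. Since $1+g=w/w_+$, summing over all indices from $n$ onwards gives (ii).

Finally, by (i) and $A_+V<W$, the left-hand side of (iii) equals

$$V\Big(gA_++\frac{1+g}2A_+V\Big)<V\Big(A-1-\frac{1+g}2(1-W)\Big)=(1-V)W-\frac{3+g}2V(1-W),$$

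which proves (iii). □

Next, we introduce the real sequences that will bound $\|y_n-x_n\|$ and $\|\phi_n\|$. Let $\rho_0=0$, $\varepsilon_0=\mu/2$ and, as long as $a_n=1-\rho_n-\varepsilon_n$ is positive,

$$\begin{aligned}(1-k_n)\rho_{n+1}&=\frac{k_n\rho_n+\rho_n^2/2+\varepsilon_n(k_n+\rho_n)}{a_n},\\ S_n&=k_n+\rho_n+(1-k_n)\rho_{n+1},\\ (1-k_n)\varepsilon_{n+1}&=\frac{\varepsilon_n(S_n/2+\varepsilon_n)}{a_n}.\end{aligned} \tag{10}$$

Put $V_n=\rho_n+2\varepsilon_n$ and $W_n=A_nV_n$. Adding the first equation of (10) to twice the third, we get

$$a(1-k)V_+=V\Big(k+\frac V2\Big)+\varepsilon(1-k)\rho_+. \tag{11}$$

Since $\rho_+\le V_+$ and $a-\varepsilon=1-V$, it follows that

$$(1-V)(1-k)V_+\le V\Big(k+\frac V2\Big). \tag{12}$$

**Lemma 3.** *If (7) holds, then $a_n>0$ and $V_nw_n\le\mu$ for all $n$. Moreover, $k_n+V_n$ tends to zero with R-order at least two.*

*Proof.* We distinguish two cases.

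*Case 1: $2h+\mu\le1$.* Let $P_n=\rho_n+\varepsilon_n$ and suppose that $k+P\le1/2$, as is true for $n=0$. Then $a\ge1/2$ and $(1-k)\rho_+\le P(k+\rho)/a\le k+\rho$, so that $S\le2(k+\rho)$. Hence

$$a(1-k)P_+\le P(k+\rho)+\varepsilon(k+P)\le P(2k+P)\le aP. \tag{13}$$

Thus $P_+\le(\frac12-k)/(1-k)^2=\frac12-k_+$, and the induction continues.

By (13), $\{P_nw_n\}$ is nonincreasing, so $V_nw_n\le2P_nw_n\le\mu$. Since $\mu\le\sigma^2$, we also have $P_n\le\sigma/2$. Then (13) gives $\limsup P_{n+1}/P_n\le\sigma/(2-\sigma)<1$, and $V_n\to0$.

*Case 2: $2h+\mu>1$.* Now (7) gives $2^{1-1/\mu}\le1-2h<\min\{1,\mu\}$. As $2^{x-1}\le x$ on $[1,2]$, this forces $\mu<1/2$. Therefore $h>1/4$ and $g_0>1/3$.

The inequality $2^{1-1/\mu}\le\sigma^2$ means that $1/\mu\ge\Lambda(\sigma)-\frac12$. We apply Lemma 2(ii) for $n=0$ and $n=1$, and note that $\Lambda(\sigma)-\Lambda(\sigma/w_1)=2\log_2(1+g_0)>\frac12$. This yields

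$$\frac1\mu\ge A_0-\frac12+\frac{g_0}3,\qquad \frac1\mu\ge A_1. \tag{14}$$

In the first step, $a_0=1-\mu/2>3/4$, so $(1-h)\rho_1\le2h\mu/3$. By (11),

$$a_0(1-h)V_1\le\mu\Big(h+\frac\mu2+\frac{h\mu}3\Big). \tag{15}$$

From (14), $1/\mu\ge1+2g_0$, that is, $\mu(1+h)\le1-h$. Hence the bracket in (15) is at most $a_0$, and $V_1w_1\le\mu$. Moreover, by (14), (15) and Lemma 2(i),

$$a_0W_1\le\mu\Big(g_0A_1+\frac{1+g_0}2+\frac{g_0}3\Big)=\mu\Big(A_0-1+\frac{g_0}3\Big)\le1-\frac\mu2=a_0.$$

So $W_1\le1$.

Suppose now that $W\le1$ at some index $n\ge1$. Then $V\le2/3$ and $a>0$. By (12) and Lemma 2(iii), $W_+<W$. By Lemma 2(i), $k+\frac32V\le k+(1-k)W\le1$, so (12) also gives $V_+w_+\le Vw$. This completes the induction.

For $n\ge2$ we have $V_n\le\frac23W_2$, with $W_2<1$. Hence (12) gives $\limsup V_{n+1}/V_n\le W_2/(3-2W_2)<1$, and $V_n\to0$.

In both cases, (9) and (12) give $k_{n+1}+V_{n+1}\le(k_n+V_n)^2$ for large $n$, which proves the last assertion. □

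We now relate these sequences to method (3).

**Lemma 4.** *Suppose that (K1), (K2) and (7) hold and that $B(y_0,t^*+tol\,\delta)\subset\Omega$. Then method (3) is well defined and, for all $n\ge0$,*

$$L\beta\|y_n-x_n\|\le\rho_nw_n,\qquad L\beta\|\phi_n\|\le2\varepsilon_nw_n. \tag{16}$$

*Proof.* Both bounds hold for $n=0$. Assume them for some $n$. By (8), $L\beta\|x-y_0\|\le1-w<1-\sigma$. Hence, by Lemma 3, $y$ and $y\pm\phi$ belong to $B(y_0,t^*+tol\,\delta)$. From (4) and (K2),

$$\|D-F'(y)\|\le L\|\phi\|\int_0^1|1-2\tau|\,d\tau=\frac L2\|\phi\|. \tag{17}$$

Thus $\beta\|D-F'(y)\|\le\varepsilon w$ and $\beta\|D-F'(y_0)\|\le(1-w)+\rho w+\varepsilon w=1-aw$. By the Banach lemma, $D^{-1}$ exists and $\|D^{-1}\|\le\beta/(aw)$.

Since $F(x)+F'(x)(x_+-x)=0$, we have

$$\begin{aligned}D(y_+-x_+)={}&(D-F'(y))(y-x_+)+\big[F(x)-F(y)-F'(y)(x-y)\big]\\&+(F'(x)-F'(y))(x_+-x).\end{aligned} \tag{18}$$

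By (8), $L\beta\|x_+-x\|\le kw$. After multiplication by $L\beta^2$, the three terms on the right therefore have norms at most $\varepsilon(k+\rho)w^2$, $\rho^2w^2/2$ and $k\rho w^2$. By (10), $L\beta\|y_+-x_+\|\le\rho_+w_+$. In particular, $y_+\in\Omega$ by Lemma 3, and $L\beta\|y_+-y\|\le Sw$.

On the other hand,

$$F(y_+)=\big[F(y_+)-F(y)-F'(y)(y_+-y)\big]+(F'(y)-D)(y_+-y), \tag{19}$$

so that

$$\|F(y_+)\|\le\frac w\beta\Big(\frac S2+\varepsilon\Big)\|y_+-y\|\le\frac{S/2+\varepsilon}{a}\|F(y)\|.$$

As $\|\phi_n\|=tol\,\|F(y_n)\|$, the third equation of (10) gives $L\beta\|\phi_+\|\le2\varepsilon_+w_+$. □

The main result follows from these lemmas.

**Theorem 5.** *Let $F:\Omega\subseteq X\to Y$ be continuously differentiable and satisfy (K1) and (K2). Suppose that*

$$h\le\frac12-\min\Big\{\frac\mu2,\;2^{-1/\mu}\Big\}\qquad\text{and}\qquad B(y_0,t^*+tol\,\delta)\subset\Omega.$$

*Then method (3), with the divided difference (4), is well defined, and $y_n,\ y_n\pm\phi_n\in B(y_0,t^*+tol\,\delta)$. It converges with R-order at least two to a solution $x^*\in\overline{B(y_0,t^*)}$ of (1), which is unique in $B(y_0,t^{**})\cap\Omega$. Moreover, if $\{x_n\}$ is Newton's sequence started at $y_0$, then*

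$$\|y_n-x_n\|\le tol\,\delta,\qquad \|y_n-x^*\|\le\frac{w_n-\sigma+\rho_nw_n}{L\beta},\qquad n\ge0.$$

*Proof.* Existence and uniqueness are given by Theorem 1. The location of the points and both estimates follow from (8) and Lemmas 3 and 4. By (9), $w_n-\sigma\le2k_n$. Hence $L\beta\|y_n-x^*\|\le2(k_n+V_n)$, and Lemma 3 gives the order. □

**Remark 6.** Theorem 5 contains Theorem 4 of [7]. Indeed, (6) implies $h\le\frac12-\mu$, and the ball required in [7] has radius $\xi^*+tol\,\delta$ with $\xi^*\ge t^*$.

Formula (4) was used only through (17). If another divided difference satisfies (17) with an extra factor $c\ge1$, the same proof applies with $tol$ replaced by $c\,tol$ in (5) and in the statement. For example, consider the usual componentwise divided difference in $\mathbb R^m$, with the max norm and $\mathbf{Tol}=(tol,\dots,tol)$. Its $j$th column is a mean of $\partial_jF$ over an edge of the cube $\overline{B(y_n,\|\phi_n\|)}$. Each column thus has error at most $L\|\phi_n\|$, and we can take $c=2m$.

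### 2.2 The scalar case

For one real equation there is no loss at all. We use a theorem of Coppel [3]: *if a continuous map of a compact interval into itself has no point of exact period two, then every orbit converges to a fixed point.*

**Theorem 7.** *Let $X=Y=\mathbb R$. Suppose that (K1) and (K2) hold, $h\le1/2$, $\mu\le1$ and $\overline{B(y_0,2\eta+tol\,\delta)}\subset\Omega$. Then method (3) is well defined and converges to a solution of (1).*

*Proof.* Assume that $F(y_0)\ne0$. Outside the given ball, we replace $F$ by its tangent lines at the endpoints, which preserves (K2). We then pass to the function $u\mapsto\pm L\beta\,\Gamma_0F(y_0\pm(u-1)/(L\beta))$, with a suitable common sign, and decrease $h$ if necessary. So we may assume that

$$y_0=1,\qquad F(1)=h\in(0,\tfrac12],\qquad F'(1)=1,$$

and that $F'$ is 1-Lipschitz on $\mathbb R$. The method iterates $T(u)=u-F(u)/D(u)$, where $D(u)$ is the mean of $F'$ on $[u-\phi,u+\phi]$. Here $\phi=\phi(u)$ is proportional to $|F(u)|$, and $\phi\le|F(u)|/h$ because $\mu\le1$.

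The function $e(u)=F'(u)-u$ is nonincreasing and 2-Lipschitz, with $e(1)=0$. For $u\le1$, put $E(u)=\int_u^1e\ge0$. With $\sigma^2=1-2h\ge0$, we have $F(u)=(u^2-\sigma^2)/2-E(u)$. Since $F$ increases on $[0,1]$, the set

$$J=\{u\in[\sigma^2,1]:F(u)\ge-h\}$$

is a compact interval containing $1$, on which $|F|\le h$ and $\phi\le1$.

For $u\in J$, let $e_r^\pm=\int_0^1e(u\pm r\tau)\,d\tau$. Then $2D(u)=2u+e_\phi^-+e_\phi^+$, where

$$e_\phi^-\ge e(u),\qquad e_\phi^+\ge e_1^+\ge E(u)-u^2,\qquad e_\phi^+\ge-\phi.$$

Consequently,

$$2D(u)\ge2u-u^2+e(u)+E(u). \tag{20}$$

So $D>0$ on $J$, except possibly when $u=0$ and $E(0)=0$. In that case $F(0)=0$, and we put $T(0)=0$.

*The interval $J$ is invariant.* Let $F(u)<0$ and $t=1-u\le2h$. Since $te(u)\ge E(u)$, (20) gives

$$2tD(u)\ge(1+t)\big(t-t^2+E(u)\big)=(1+t)\Big(|F(u)|+h-\frac{t^2}2\Big)\ge2|F(u)|.$$

The last step uses $(1+t)(h-t^2/2)\ge(1-t)h\ge(1-t)|F(u)|$. Hence $u<T(u)\le1$.

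Now let $F(u)>0$ and $s=F(u)/D(u)$. By (20), $s\le(u^2-\sigma^2)/u\le u-\sigma^2$, so $\sigma^2\le T(u)<u$. The mean of $F'$ on $[u-s,u]$ is $M=u-s/2+e_s^-$, and $e_s^-\le e_\phi^-+\max\{s-\phi,0\}$. Thus

$$M-2D(u)\le-u+\max\{s-\phi,0\}+\min\{u^2,\phi\}\le-u+\max\{s,u^2\}\le0.$$

It follows that $F(T(u))=F(u)-sM\ge-F(u)\ge-h$.

Hence $T(J)\subseteq J$. In the original variable, all iterates and nodes therefore stay in the given ball. The map $T$ is continuous on $J$, also in the exceptional case, since then $0\le T(u)\le u$.

*There is no cycle of period two.* Suppose that $T(a)=b$ and $T(b)=a$, with $\ell=b-a>0$. Let $\bar e$ be the mean of $e$ on $[a,b]$. From $F(b)-F(a)=\ell(D(a)+D(b))$ we get $a+b+2\bar e=2D(a)+2D(b)$. We apply (20), together with $E(a)\ge\ell\bar e$ and $a(1-a)+b(1-b)\ge\ell(1-\ell)$, and obtain

$$\big(\bar e-e(a)\big)+(1-\ell)\big(\bar e-e(b)-\ell\big)\ge\ell\,e(b)\ge0.$$

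Both summands on the left are nonpositive, so both vanish and $e(b)=0$. Then $e\equiv0$ on $[a,1]$ and $\ell=1$. This gives $a=\sigma=0$ and $F(a)=0$, contrary to $T(a)\ne a$.

By Coppel's theorem, the iterates converge to a fixed point of $T$, which is a zero of $F$. □

### 2.3 Optimality and accessibility analysis

We now work in $\mathbb R^m$ with the max norm and $\mathbf{Tol}=(tol,\dots,tol)$. Let $h_m(\mu)$ be the supremum of the numbers $\bar h\ge0$ with the following property: method (3) is well defined and converges to a solution whenever $F:\mathbb R^m\to\mathbb R^m$ satisfies (K1) and (K2) with $L\beta\eta\le\bar h$ and $L\beta\,tol\,\delta\le\mu$.

**Theorem 8.** *(a) If $\mu>1$, then $h_m(\mu)=0$ for every $m$.*

*(b) If $0<\mu\le1$, then $h_1(\mu)=1/2$.*

*(c) If $0<\mu\le1$ and $m\ge2$, then*

$$2^{-141/\mu}\le\frac12-h_m(\mu)\le2^{-1/\mu}.$$

*Proof.* (a) For small $b>0$, the number $c=2\mu/(\mu^2+(\mu-2b)^2)$ is less than $1$. Let $F$ be the odd function with $F'(t)=1-c\max\{|t|-b,0\}$. Take $y_0=b$, $L=\beta=1$, $\eta=\delta=b$ and $tol=\mu/b$. Then

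$$D_0=1-c\,\frac{\mu^2+(\mu-2b)^2}{4\mu}=\frac12.$$

So $y_1=-b$ and, by symmetry, $y_2=b$. The method cycles although $h=b$ is arbitrarily small. For $m>1$, we use this function in every coordinate.

(b) This follows from Theorem 7, since $(u^2+2h-1)/2$, with $y_0=1$, has no zero for $h>1/2$.

(c) The upper bound follows from Theorem 5. For the lower bound, put

$$\sigma^2=2^{-140/\mu},\qquad h=\frac{1-\sigma^2}2\le\frac12-2^{-141/\mu}.$$

We construct a planar problem with these parameters on which the method breaks down. For $m>2$, it suffices to append the equations $x_i=0$, $i>2$, with zero starting values.

*The operator.* In both the domain and the range, we write points as $(u+v,u-v)$. In the coordinates $(u,v)$, the norm is $|u|+|v|$ and $\mathbf{Tol}=(tol,0)$. Let $\omega(u)=\frac12\max\{u-1,0\}^2$ and

$$F(u,v)=\Big(\frac{u^2-\sigma^2}2-\omega(u),\;\;uv+q(v)+\omega(u)\Big).$$

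The function $q$ will be chosen with $q(0)=q'(0)=0$ and $q'$ 1-Lipschitz. Then

$$F'(u,v)=\begin{pmatrix}\min\{u,1\}&0\\ v+\max\{u-1,0\}&u+q'(v)\end{pmatrix}.$$

The operator norm is the largest norm of a column, and each column is 1-Lipschitz. So (K2) holds with $L=1$. At $y_0=(1,0)$ we have $F'(y_0)=I$ and $F(y_0)=(h,0)$. We take $\beta=1$, $\eta=\delta=h$ and $tol=\mu/h$. Averaging over $1-\mu\le u\le1+\mu$ gives

$$D_0=\begin{pmatrix}1-\mu/4&0\\ \mu/4&1\end{pmatrix}.$$

Hence $y_1=(u_1,v_1)$, with $u_1=1-4h/(4-\mu)$ and $v_1=\mu(1-u_1)/4$. Since $4\sigma^2\le\mu$, we have $\frac13\le u_1\le\frac12$, $v_1\le\frac16$ and $\frac\mu4\le v_1/u_1\le\frac12$.

*The intended orbit.* With $\tau_n=\sigma^2/u_n^2$ and $r_n=v_n/u_n$, define

$$u_{n+1}=\frac{u_n}2(1+\tau_n),\qquad v_{n+1}=\frac{v_n}2\Big(1-\tau_n+\frac{r_n}{10}\Big). \tag{21}$$

Since $u_n\ge2^{1-n}/3$, we have $\tau_n\le9\cdot2^{-12/\mu}\le\mu/400$ for $n\le1+64/\mu$. For such $n$, if $\mu/4\le r_n<5/2$, then $\tau_n\le r_n/100$ and

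$$\frac1{r_n}-\frac1{r_{n+1}}=\frac{r_n/10-2\tau_n}{r_n(1-\tau_n+r_n/10)}\ge\frac{0.08}{1.25}>\frac1{16}.$$

As long as this continues, $0<1/r_{n+1}\le4/\mu-n/16$. Hence there is a first index $N$ with $r_N\ge5/2$, and $2\le N\le1+64/\mu$. Also, $r_N\le r_{N-1}(1+r_{N-1}/10)<25/8$. By (21),

$$\frac12\le\frac{v_{n+1}}{v_n}\le\frac58\quad(1\le n<N),\qquad \frac12\le\frac{v_{N+1}}{v_N}\le\frac{21}{32}.$$

*The function $q$.* Let $q(v)=-\int_0^vp$, where $p$ is the sum of the following symmetric tent functions.

- For $1\le n<N$, we take the tent with base $[v_{n+1},v_n]$ and area $(v_n^2-v_{n+1}^2)/20$. Its slope is $\frac{v_n+v_{n+1}}{5(v_n-v_{n+1})}\le\frac{13}{15}$.
- We add the tent with center $v_{N+1}$, height $u_{N+1}$ and area $v_N^2/20$. Its half-width is $v_N^2/(20u_{N+1})\le r_Nv_N/10\le\frac{10}{32}v_N$, so its base lies in $(0,v_N)$. Its slope is $5(1+\tau_N)^2/r_N^2<1$.

The bases do not overlap, so $q$ is admissible. Moreover,

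$$q'(v_n)=0,\quad q(v_n)=-\frac{v_n^2}{20}\quad(1\le n\le N),\qquad q'(v_{N+1})=-u_{N+1}. \tag{22}$$

*The breakdown.* Suppose that $y_n=(u_n,v_n)$ with $1\le n\le N+1$. Then $\|F(y_n)\|\le\frac18+\frac1{12}+\frac1{720}<0.21$. Since $tol<2.1$, we get $\|\phi_n\|<1/2$. Both nodes thus lie in the half-plane $u\le1$, where $F'$ is affine in $u$. Therefore $D_n=F'(y_n)$.

If $n\le N$, then (22) shows that the next iterate $(u,v)$ satisfies

$$u=\frac{u_n^2+\sigma^2}{2u_n},\qquad u_nv=v_n(u_n-u)+\frac{v_n^2}{20},$$

which is (21). By induction, $y_{N+1}=(u_{N+1},v_{N+1})$. By (22), the second column of $D_{N+1}$ is zero, whereas $F(y_{N+1})\ne0$ because $u_{N+1}>\sigma$. So $y_{N+2}$ is not defined. □

Table 1 compares the resulting domains of parameters. For instance, when $h=0.499$, condition (6) requires $\mu<0.00081$, while Theorem 5 allows $\mu=0.1$.

**Table 1:** Largest value of $h$ allowed by each result (long decimals are truncated).

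| $\mu$ | 0.75 | 0.5 | 0.25 | 0.1 | 0.05 | 0.01 |
|---|---|---|---|---|---|---|
| Theorem 4 of [7] | none | none | 0.21875 | 0.38 | 0.43875 | 0.48755 |
| Theorem 5 | 0.125 | 0.25 | 0.4375 | 0.499023 | 0.499999 | $0.5-2^{-100}$ |
| Theorem 7 (scalar) | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 |

## 3 Iterative method (3) for nondifferentiable equations

We now consider $F=G+H$, where $G$ is continuously differentiable and $H$ need not be. In (3) we use $[x,y;F]=[x,y;G]+[x,y;H]$, with $[x,y;G]$ given by (4) and the convention $[x,x;H]=0$.

### 3.1 The semilocal convergence

We assume the following conditions, with positive constants.

- **(I)** $G'$ satisfies (K2) and $G'(y_0)$ is invertible, with $\|[G'(y_0)]^{-1}\|\le\beta_0$, $\|[G'(y_0)]^{-1}F(y_0)\|\le\eta_0$ and $\|F(y_0)\|\le\delta$.
- **(II)** $\|[x,y;H]\|\le\lambda$ for $x,y\in\Omega$, and $\beta_0\lambda<1$.

In particular, $H$ is $\lambda$-Lipschitz. Put

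$$\beta=\frac{\beta_0}{1-\beta_0\lambda},\qquad \eta=\frac{\eta_0}{1-\beta_0\lambda},\qquad \nu=\beta\lambda,$$

so that $\beta=(1+\nu)\beta_0$ and $\eta=(1+\nu)\eta_0$. We define $h$, $\mu$, $\sigma$, $t^*$, $w_n$, $k_n$ and $A_n$ from these values as before. Then $h\le1/2$ is the classical existence condition for such equations; see [14].

**Theorem 9.** *Suppose that (I) and (II) hold, $h<1/2$,*

$$\mu\Big(\frac32+\log_2\frac1{1-2h}\Big)+\frac{13\,\nu}{\sqrt{1-2h}}\le1, \tag{23}$$

*and $B(y_0,\frac32t^*+tol\,\delta)\subset\Omega$. Then method (3) is well defined and converges at least R-linearly to a solution $x^*\in\overline{B(y_0,t^*)}$ of (1).*

*Proof.* In the first place, we construct a reference sequence by linearizing only $G$, as in Robinson's point-based approximations [12]:

$$x_0=y_0,\qquad G(x_n)+G'(x_n)(x_{n+1}-x_n)+H(x_{n+1})=0. \tag{24}$$

Suppose that $x_0,\dots,x_n$ satisfy (8) and (24). By the Banach lemma, $\|[G'(x_n)]^{-1}\|\le\beta/(\nu+w_n)$. So the map

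$$z\mapsto x_n-[G'(x_n)]^{-1}\big(G(x_n)+H(z)\big)$$

is a contraction with constant $\nu/(\nu+w_n)$. It moves $x_n$ by at most $k_nw_n^2/(L\beta(\nu+w_n))$. For $n=0$ this is (I), and for $n\ge1$ it follows from

$$L\beta^2\|F(x_n)\|\le\tfrac12(w_{n-1}-w_n)^2=k_nw_n^2.$$

The map therefore sends $\overline{B(x_n,k_nw_n/(L\beta))}\subset\Omega$ into itself, and its fixed point $x_{n+1}$ satisfies (8) and (24). Consequently, $x_n\to x^*\in\overline{B(y_0,t^*)}$ and $F(x^*)=0$.

Next, we modify the real sequences. Let $\bar\gamma=2\nu/\sigma$, $z_n=\sigma/w_n$ and $\gamma_n=\bar\gamma z_n=2\nu/w_n$. In (10), add $\gamma_n(k_n+\rho_n)$ to the first numerator and $\gamma_n\varepsilon_n$ to the last one. The computation that gave (12) now gives

$$(1-V)(1-k)V_+\le V\Big(k+\frac V2\Big)+\gamma(k+V). \tag{25}$$

The function $\Lambda$ is decreasing and satisfies

$$\max_{0<z\le1}z\Lambda(z)=\frac{2^{7/4}}{\mathrm e\ln2}<2,\qquad \int_0^1\Lambda=\frac32+\frac2{\ln2}<\frac92.$$

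We claim that

$$W_n\le W_0+\bar\gamma\int_{z_0}^{z_n}\Lambda\le1-2\bar\gamma,\qquad n\ge0. \tag{26}$$

The second inequality holds because $W_0\le\mu\Lambda(\sigma)\le1-\frac{13}2\bar\gamma$, by Lemma 2(ii) and (23). The first is trivial for $n=0$. If it holds for some $n$, then $V\le2/3$ and $a>0$. Since $\gamma_+=\gamma/(1-k)$, inequality (25) and Lemma 2(iii) give

$$(1-V)W_+\le(1-V)W-\frac32V(1-W)+\gamma_+A_+(k+V).$$

Here $k+V\le k(1-V)+\frac32V$ and $\gamma_+A_+\le\bar\gamma z_+\Lambda(z_+)\le2\bar\gamma\le1-W$. Therefore

$$W_+\le W+k\gamma_+A_+\le W+\bar\gamma(z_+-z)\Lambda(z_+),$$

which proves (26).

By (26) and Lemma 2(i), $k+\frac32V+\gamma\le k+(1-k)(W+\gamma_+)\le1-\bar\gamma/2$. Hence (25) yields

$$V_+w_+\le\Big(1-\frac{\bar\gamma}2\Big)Vw+3\bar\gamma(w-w_+).$$

Since $3\bar\gamma\le6/13$, we get $V_nw_n\le\mu+(1-\sigma)/2$ for all $n$. Since $w_n-w_{n+1}\to0$ quadratically, we also get $V_n\to0$ R-linearly.

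Finally, we prove (16) by the induction of Lemma 4. The bound on $V_nw_n$ keeps all the points involved in $B(y_0,\frac32t^*+tol\,\delta)$. Let $C=[y-\phi,y+\phi;H]$. Now $\beta\|D-G'(y_0)\|\le1+\nu-aw$, so again $\|D^{-1}\|\le\beta/(aw)$.

Identities (18) and (19) remain valid if, on their right-hand sides, we replace $F$ by $G$ and $D$ by $D-C$ and add, respectively,

$$C(y-x_+)+H(x_+)-H(y)\qquad\text{and}\qquad H(y_+)-H(y)-C(y_+-y).$$

These terms have norms at most $2\lambda\|y-x_+\|$ and $2\lambda\|y_+-y\|$. As $2\beta\lambda=\gamma w$, they account exactly for the two terms added to (10). Thus (16) holds, and $L\beta\|y_n-x^*\|\le w_n-\sigma+V_nw_n$, which completes the proof. □

### 3.2 On the optimality

Each term in (23) is at most $1/2$ if

$$1-2h\ge\max\big\{(26\nu)^2,\;2^{3/2-1/(2\mu)}\big\}.$$

The gap to the existence threshold is therefore quadratic in $\nu$ and exponentially small in $1/\mu$. Theorem 8(c), with $H=0$, shows that an exponential term is needed. The quadratic term is needed too, however small $tol$ is.

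**Theorem 10.** *Let $0<\sigma<\nu\le1/4$ and $0<tol\le1$. There is a scalar equation that satisfies (I) and (II) on $\mathbb R$, with this value of $\nu$ and with $1-2h=\sigma^2$, for which method (3) enters a cycle of period two.*

*Proof.* Let $f(u)=(u^2-\sigma^2)/2$, whose Newton sequence from $1$ is $\{w_n\}$. Choose $N$ with $w_N\le\nu$ and put $s=w_N-w_{N+1}$.

Let $\psi$ be the continuous function that vanishes for $u\ge w_N-s/4$, has slope $w_N+w_{N+1}\le2\nu$ on $[w_{N+1}+s/4,\,w_N-s/4]$, and is constant to the left of this interval. Take

$$G(u)=f(u)+\nu u,\qquad H(u)=\psi(u)-\nu u,\qquad y_0=1.$$

Then (I) and (II) hold with $L=1$, $\lambda=\nu$, $\beta=1$ and $\eta=\delta=f(1)$. Moreover, $F=f+\psi$.

If $y_n=w_n$ and $n\le N$, then $|\phi_n|=tol\,w_n(w_n-w_{n+1})$. This is at most $w_n-w_{n+1}$, and at most $s/4$ when $n=N$. So $\psi$ vanishes at both nodes, $D_n=w_n$ and $y_{n+1}=w_{n+1}$.

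At the next point,

$$F(w_{N+1})=\frac{s^2}2-\frac s2(w_N+w_{N+1})=-s\,w_{N+1}.$$

Hence $|\phi_{N+1}|\le s/4$, and $\psi$ is constant between the nodes. Therefore $D_{N+1}=w_{N+1}$ and $y_{N+2}=w_{N+1}+s=y_N$. □

**Remark 11.** For the operators of this section, Theorem 9 of [7] applies with exponent $p=1$ and constants $2\lambda$ and $L/2$. When $\eta=\beta\delta$ and $\mu,\nu\to0$, equation (25) of [7] for the radius $R$ becomes $r^2-(1+h/2)r+h=0$, with $r=L\beta R$. It thus requires $h\le6-4\sqrt2\approx0.343$, whereas (23) admits every $h<1/2$ in this limit. However, our Theorem 9 does not contain that result, since we need the decomposition $F=G+H$ and a small value of $\nu$.

## 4 Conclusions

Under Kantorovich's hypotheses, method (3) converges for a much wider range of parameters than was known. In every Banach space, the loss in the constant $1/2$ is at most $2^{-1/\mu}$. For $\mu\le1$, it is zero for scalar equations and at least $2^{-141/\mu}$ for systems in the max norm. For $\mu>1$, no positive bound on $h$ guarantees convergence. A small nondifferentiable Lipschitz term adds a loss of exact order $\nu^2$ with respect to the existence threshold.

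We have not determined the best constant in the exponent or the best constant in place of $13$ in (23). The lower bound for systems is proved only for the max norm.
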